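\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[onehalfspacing]{setspace}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TD}[1]{\textup{(TD$_{#1}$)}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Jensen gaps and decomposition at fixed quantile levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Wang characterized the Jensen gaps $\E[f(X)]-f(\E[X])$ among law-invariant functionals by requiring a within--between decomposition on every event. We impose the decomposition only on events that cut $X$ at prescribed quantile levels, and we determine how many levels are needed. On simple random variables, with nonnegativity as the only further assumption, the answer is continuum many. On compactly supported random variables, any two levels suffice for functionals that are continuous, or nonnegative and semicontinuous. One level does not suffice. We construct nonnegative counterexamples whose Wasserstein modulus of continuity has order $\delta\log(1/\delta)$, one of them built on Takagi's function. This order is optimal: a continuous law-invariant functional that decomposes at one level is either a Jensen gap or at least this rough. Finally, under convex-order consistency a single level suffices, with no continuity assumption.

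\medskip\noindent\textbf{Keywords}: Jensen gap, decomposition principle, tail events, Takagi function, convex order
\end{abstract}

\section{Introduction}

A function $f$ on an interval generates the \emph{Jensen gap}
\[
J_f(X)=\E[f(X)]-f(\E[X]).
\]
The choice $f(x)=x^2$ gives the variance, and $f=-\log$ gives the mean log deviation and the excess growth rate \citep{CW25}. Every Jensen gap $\rho$ obeys an analogue of the law of total variance,
\begin{equation}\label{eq:DP}
\rho(X)=\E[\rho(X\mid\sigma(A))]+\rho(\E[X\mid\sigma(A)]),
\end{equation}
where $A$ is an event and $\rho(X\mid\sigma(A))$ is the value of $\rho$ at the conditional law of $X$.

Our starting point is the converse proved by \citet{HW26}. They call the validity of \eqref{eq:DP} for all $X$ and all $A$ \emph{binary decomposition} (BD). Their Theorem~1 says that a real-valued law-invariant functional on simple random variables satisfies (BD) only if it is a Jensen gap. Their Proposition~3 extends this to compactly supported random variables under nonnegativity and semicontinuity.

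In applications, the events of interest are often very few. A risk manager separates the worst $5\%$ or $1\%$ of losses from the rest. A study of inequality compares the top decile with everyone else, or the two halves of a population. In each case $A$ cuts $X$ at a quantile level fixed in advance. This leads to the question of the paper: at how many levels must \eqref{eq:DP} hold to force a Jensen gap?

The answer depends on the other assumptions, as the following table shows. Law invariance is assumed throughout, and the random variables take values in an open interval. Moduli of continuity refer to the Wasserstein distance between laws on a compact subinterval.

\begin{center}\small
\begin{tabular}{llcc}
\hline
Further assumption & Random variables & Levels & Theorems\\
\hline
nonnegativity & simple & continuum & \ref{thm:simple}\\
nonnegativity, semicontinuity & compactly supported & $2$ & \ref{thm:construct}, \ref{thm:two}\\
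continuity & compactly supported & $2$ & \ref{thm:construct}, \ref{thm:two}\\
modulus $O(\delta\log(1/\delta))$ & compactly supported & $2$ & \ref{thm:construct}, \ref{thm:two}\\
modulus $o(\delta\log(1/\delta))$ & compactly supported & $1$ & \ref{thm:rough}\\
convex-order consistency & either class & $1$ & \ref{thm:cx}\\
\hline
\end{tabular}
\end{center}

Where the answer is $1$ or $2$, the levels can be chosen arbitrarily. Thus Proposition~3 of \citet{HW26} remains true if (BD) is required only at $95\%$ and $99\%$, and it becomes false if either level is dropped. The last row implies, for example, that a convex-order consistent functional which decomposes at the median decomposes on every event.

The rest of the paper runs as follows. Section~\ref{s:td} defines tail decomposition and derives its basic identities. Section~\ref{s:lower} constructs the counterexamples. Section~\ref{s:two} gives the characterization by two levels. Section~\ref{s:one} shows that the one-level counterexamples have optimal regularity and treats the convex order. Concluding remarks are in Section~\ref{s:con}, and the proofs are in the appendices.

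\textbf{Related results in the literature.}
Decomposable inequality indices were characterized by \citet{B79} and \citet{S80,S84}. \citet{FS99} dispensed with continuity by using a transfer principle, which anticipates the role of the convex order here. These works, like \citet{HW26}, allow arbitrary subgroups. \citet{E88} considered groups whose income ranges do not overlap, with arbitrary group sizes and more general weights than those in \eqref{eq:DP}. We know of no earlier characterization that fixes the population shares of such groups.

Several of our tools have a history. The two-point identities below are functional equations of the kind used by \citet{dR57} for the function of \citet{T03}. The three-point identity in the proof of Theorem~\ref{thm:two} is a generalized cocycle equation; see \citet{EN93}. Dichotomies between smooth and rough solutions are known for Takagi- and Weierstrass-type functions \citep{H05,dLS19,RS21}, and the use of sums over periodic orbits as obstructions goes back to \citet{L72}. We borrow that idea in Lemma~\ref{le:dich}. The additional step there is to show that these sums, taken over a two-parameter family of equations, all vanish only for Jensen gaps. None of our proofs depends on the results in this paragraph.

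\textbf{Notation.}
The probability space is atomless, and $U$ is uniform on $(0,1)$. We fix an open interval $\D\subseteq\R$ and put $\D^2_<=\{(x,y)\in\D^2:x<y\}$, with $\D^2_\le$ defined similarly. The class $\X_s(\D)$ consists of the $\D$-valued random variables with finitely many values, and $\X_c(\D)$ of those with values in some compact subinterval of $\D$. We write $\mu_X$, $F_X$ and $Q_X$ for the law, distribution function and quantile function of $X$. A law-invariant functional is also applied directly to laws. The Wasserstein distance is $W(X,Y)=\int_0^1|Q_X-Q_Y|$, and $X\lcx Y$ means that $\E[\phi(X)]\le\E[\phi(Y)]$ for all convex $\phi$. Levels $p,q$ lie in $(0,1)$, and $\bar p=1-p$. All logarithms are natural, and smooth means $C^\infty$.

\section{Tail decomposition and its properties}\label{s:td}

This section states the axioms and records what a single level implies.

\subsection{Definition of tail decomposition}

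Let $\rho$ be real-valued on $\X_s(\D)$ or $\X_c(\D)$. We keep the following labels from \citet{HW26}.
\begin{enumerate}[leftmargin=4em]
\item[(LI)] Law invariance: $\rho(X)$ depends only on $\mu_X$.
\item[(N)] Nonnegativity: $\rho\ge0$.
\item[(CLS)] Compact lower semicontinuity: $\liminf_n\rho(X_n)\ge\rho(X)$ whenever $X_n\to X$ a.s.\ and all $X_n$ take values in one compact subinterval of $\D$.
\end{enumerate}
Compact upper semicontinuity (CUS) is (CLS) for $-\rho$, and compact continuity (CC) means both. We also use two further properties.
\begin{enumerate}[leftmargin=4em]
\item[(CX)] Convex-order consistency: $X\lcx Y$ implies $\rho(X)\le\rho(Y)$.
\item[\TD{p}] Tail decomposition at level $p$: \eqref{eq:DP} holds whenever $\mathbb P(A)=p$ and, for some constant $c$, $X\le c$ on $A$ and $X\ge c$ on $A^c$.
\end{enumerate}
In \TD{p}, the set $A^c$ is a tail event in the sense of \citet{WZ21}. Such events exist for every $X$ because the space is atomless. Note that (CX) implies (LI), and that (LI) and \TD{p} force $\rho$ to vanish on constants.

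Two generators of the same Jensen gap differ by an affine function, as two-valued random variables show. Generators on an increasing sequence of intervals can therefore be glued, after normalizing them to vanish at two fixed points. So it always suffices to obtain a Jensen-gap representation on each relatively compact subinterval of $\D$.

\subsection{Iterating the decomposition}

Assume (LI) and \TD{p}. For $x\le y$ and $t\in[0,1]$, put
\[
D(x,y;t)=\rho(t\delta_x+(1-t)\delta_y),\qquad K_p(x,y)=D(x,y;p).
\]
We call $K_p$ the \emph{kernel} of $\rho$ at level $p$. When $\rho=J_f$, we write $J_f(x,y;t)$ for $D(x,y;t)$.

For an interval $I=(u,w)\subseteq(0,1)$, let $X_I=Q_X(u+(w-u)U)$ and $m_I=\E[X_I]$. Then \TD{p} is the identity
\[
\rho(X)=p\rho(X_{(0,p)})+\bar p\rho(X_{(p,1)})+K_p(m_{(0,p)},m_{(p,1)}).
\]
Split $I$ into a left part $I^-$ of length $p|I|$ and a right part $I^+$. Let $\I_n$ be the family of $2^n$ intervals obtained from $(0,1)$ after $n$ rounds of splitting. Their lengths are at most $r^n$, where $r=\max(p,\bar p)$. By induction,
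\begin{equation}\label{eq:tree}
\rho(X)=\sum_{k<n}\sum_{I\in\I_k}|I|K_p(m_{I^-},m_{I^+})+\sum_{I\in\I_n}|I|\rho(X_I).
\end{equation}

For two-valued random variables, with $v=y-x>0$, \TD{p} gives
\begin{equation}\label{eq:two}
\begin{aligned}
D(x,y;pt)&=pD(x,y;t)+K_p(y-tv,y),\\
D(x,y;p+\bar pt)&=\bar pD(x,y;t)+K_p(x,y-tv).
\end{aligned}
\end{equation}
Iterating the first identity yields, for $t\in(0,1]$,
\begin{equation}\label{eq:end}
\frac{D(x,y;p^nt)}{p^nt}=\frac{D(x,y;t)}{t}+\sum_{j<n}\frac{K_p(y-p^jtv,y)}{p^{j+1}t}.
\end{equation}
It is sometimes easier to use the mean as the variable. Define $g_{x,y}$ on $[x,y]$ by $g_{x,y}(y-tv)=-D(x,y;t)$. It vanishes at both endpoints, and \eqref{eq:two} becomes
\begin{equation}\label{eq:g}
\begin{aligned}
g_{x,y}(pz+\bar py)&=pg_{x,y}(z)-K_p(z,y),\\
g_{x,y}(px+\bar pz)&=\bar pg_{x,y}(z)-K_p(x,z).
\end{aligned}
\end{equation}
Under mild regularity, the kernel determines the functional.

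\begin{lemma}\label{le:series}
Let $\rho$ satisfy (LI) and \TD{p}.
\begin{enumerate}[label=(\roman*)]
\item If $K_p=J_f(\cdot,\cdot;p)$ and $D(x,y;\cdot)-J_f(x,y;\cdot)$ is bounded for all $x<y$, then $\rho=J_f$ on $\X_s(\D)$.
\item Suppose that $\rho$ is defined on $\X_c(\D)$ and satisfies either (CC), or (N) together with one of (CLS) and (CUS). Then
\begin{equation}\label{eq:series}
\rho(X)=\sum_{n=0}^\infty\sum_{I\in\I_n}|I|K_p(m_{I^-},m_{I^+}).
\end{equation}
\end{enumerate}
\end{lemma}
Lemma~\ref{le:series} is proved in \ref{app:lower}.

\section{Lower bounds on the number of levels}\label{s:lower}

We first consider simple random variables without regularity, and then continuous functionals. The proofs are in \ref{app:lower}.

\subsection{Simple random variables}

For $S\subseteq(0,1)$, let $\Q(S)$ be the subfield of $\R$ generated by $S$.

\begin{theorem}\label{thm:simple}
Let $S\subseteq(0,1)$.
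\begin{enumerate}[label=(\roman*)]
\item If $\Q(S)\ne\R$, there is a functional $\rho:\X_s(\R)\to\R$ that satisfies (LI), (N), \TD{p} for all $p\in S$, and $\rho(sX+c)=s^2\rho(X)$ for all $s,c\in\R$, but is not a Jensen gap on $\X_s(\D)$.
\item If $S$ contains a nonempty open interval, every $\rho:\X_s(\D)\to\R$ satisfying (LI) and \TD{p} for all $p\in S$ is a Jensen gap.
\end{enumerate}
\end{theorem}

Part (i) applies whenever $S$ has smaller cardinality than $\R$. In particular, all rational levels together are not enough, even for a functional that transforms like the variance.

\subsection{Continuous functionals at one level}

For $[a,b]\subseteq\D$, define the modulus of continuity
\[
\omega_{[a,b]}(\delta)=\sup\{|\rho(X)-\rho(Y)|:a\le X,Y\le b,\ W(X,Y)\le\delta\}.
\]
If all these moduli tend to $0$ with $\delta$, then (CC) holds. A Jensen gap with a convex generator has $\omega_{[a,b]}(\delta)=O(\delta)$. The next result shows that one level leaves a function of two variables free, at the cost of a logarithm in the modulus.

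\begin{theorem}\label{thm:construct}
Fix $p\in(0,1)$. Let $K:\D^2_\le\to\R$ be Lipschitz on compact sets and vanish on the diagonal. There is a unique $\rho_K:\X_c(\D)\to\R$ satisfying (LI), (CC) and \TD{p} whose kernel at level $p$ is $K$. It is nonnegative if $K$ is, and for every $[a,b]\subseteq\D$,
\[
\omega_{[a,b]}(\delta)=O(\delta\log(1/\delta))\qquad\text{as }\delta\downarrow0.
\]
\end{theorem}

\begin{example}\label{ex:takagi}
Take $\D=\R$ and $K(x,y)=y-x$. Every term of \eqref{eq:series} is then linear in $Q_X$. Writing $Q_X(u)=a+\int_a^b\mathbf 1_{\{F_X(z)<u\}}\dd z$ for $a\le X\le b$, we get
\[
\rho_K(X)=\int_\R\tau_p(F_X(z))\dd z,\qquad\text{where }\tau_p(t)=D(0,1;t).
\]
At the median, $\tau_{1/2}(t)=2\sum_{n\ge0}2^{-n}\operatorname{dist}(2^nt,\mathbb Z)$ is twice Takagi's function. For every $p$, the functional $\rho_K$ is nonnegative, continuous, location invariant, positively homogeneous and additive on comonotonic random variables.

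It is not a Jensen gap on any open interval. Indeed, \eqref{eq:end} gives $D(x,y;p^n)=np^{n-1}(y-x)$. A nonnegative Jensen gap has a convex, hence locally Lipschitz, generator, and so satisfies $J_f(x,y;t)=O(t)$ as $t\downarrow0$.
\end{example}

\begin{example}\label{ex:log}
Take $\D=(0,\infty)$ and $K(x,y)=\log(y/x)$. Then $\rho_K$ is nonnegative and continuous, and $\rho_K(sX)=\rho_K(X)$ for $s>0$. By \eqref{eq:end}, $D(x,y;p^n)/p^n\to\infty$, so $\rho_K$ is again not a Jensen gap.
\end{example}

\citet[Theorems~5 and~6]{HW26} add scale invariance or location invariance to (LI), (BD) and (N), and obtain the multiples of the logarithmic gap or of the variance. The two examples show that neither characterization survives when (BD) is reduced to one level, even if continuity is added.

\section{Characterization of Jensen gaps by two levels}\label{s:two}

The freedom in Theorem~\ref{thm:construct} disappears as soon as a second level is imposed.

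\begin{theorem}\label{thm:two}
Let $p,q\in(0,1)$ be distinct, and let $\rho:\X_c(\D)\to\R$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ satisfies (LI), \TD{p}, \TD{q}, (N) and (CLS);
\item $\rho$ satisfies (LI), \TD{p}, \TD{q}, (N) and (CUS);
\item $\rho=J_f$ for a convex function $f:\D\to\R$.
\end{enumerate}
Moreover, $\rho$ satisfies (LI), \TD{p}, \TD{q} and (CC) if and only if $\rho=J_f$ for a continuous function $f:\D\to\R$.
\end{theorem}

The proof is in \ref{app:two}. No arithmetic condition on the levels is needed, so pairs such as $1/2$ and $1/4$ are covered. After smoothing, laws with at most three atoms show that $\rho$ is a Jensen gap plus a functional with a kernel of the form $k(y)-k(x)$, as in Examples~\ref{ex:takagi} and~\ref{ex:log}. Such a functional has logarithmic singularities at $t=0$ and $t=1$. Their relative size determines the level, so a nonzero one cannot decompose at two levels.

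\begin{remark}
Semicontinuity cannot be omitted, whatever the set of levels. The total mass of the nonatomic part of $\mu_X$ is affine in the law and vanishes on simple random variables. It therefore satisfies (LI), (N) and (BD) without being a Jensen gap.
\end{remark}

\section{Characterization of Jensen gaps by one level}\label{s:one}

We now ask whether the counterexamples of Section~\ref{s:lower} could be better behaved. The first answer concerns regularity. Recall that $\rho$ is \emph{mixture-concave} if it is concave as a function of the law.

\begin{theorem}\label{thm:rough}
Let $\rho:\X_c(\D)\to\R$ satisfy (LI), (CC) and \TD{p} for some $p\in(0,1)$. If $\rho$ is not a Jensen gap, then there is an interval $[a,b]\subseteq\D$ such that
\[
\liminf_{\delta\downarrow0}\frac{\omega_{[a,b]}(\delta)}{\delta\log(1/\delta)}>0,
\]
and $\rho$ is not mixture-concave.
\end{theorem}

Theorems~\ref{thm:construct} and~\ref{thm:rough} identify $\delta\log(1/\delta)$ as the exact threshold. In particular, one level suffices for functionals that are Wasserstein-Lipschitz on each compact subinterval.

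The second answer concerns monotonicity. Under (LI) and (BD), the properties (N) and (CX) are interchangeable on simple random variables \citep[Section~4]{HW26}. At one level they are far apart: (N) allows Examples~\ref{ex:takagi} and~\ref{ex:log}, whereas (CX) allows only Jensen gaps.

\begin{theorem}\label{thm:cx}
Fix $p\in(0,1)$, and let $\rho$ be real-valued on $\X_s(\D)$ or on $\X_c(\D)$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ satisfies (CX) and \TD{p};
\item $\rho=J_f$ for a convex function $f:\D\to\R$.
\end{enumerate}
\end{theorem}

Neither continuity nor measurability of $\rho$ is assumed in Theorem~\ref{thm:cx}. Both theorems are proved in \ref{app:one}.

\section{Conclusion}\label{s:con}

On compactly supported random variables, the characterization of \citet{HW26} needs its decomposition axiom at exactly two quantile levels. With one level there are further continuous solutions. All of them have a modulus of order at least $\delta\log(1/\delta)$ on some interval, and all violate convex-order consistency and mixture concavity. On simple random variables without regularity, continuum many levels are necessary. In that last setting we have not described all sufficient sets of levels: Theorem~\ref{thm:simple} leaves undecided the sets that generate $\R$ as a field but contain no interval.

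\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\providecommand{\theHequation}{}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of results in Sections~\ref{s:td} and~\ref{s:lower}}\label{app:lower}

We use the following fact several times. Under (LI) and (CUS), $\rho$ is bounded above on the random variables with values in a given $[a,b]\subseteq\D$. Indeed, by Helly's theorem, any sequence of their quantile functions has an a.e.\ convergent subsequence. Under (LI) and (CC), $|\rho|$ is bounded there.

\begin{proof}[Proof of Lemma~\ref{le:series}]
(i) The functional $\nu=\rho-J_f$ satisfies \TD{p} and has kernel $0$. Fix $x<y$ and let $G=D(x,y;\cdot)-J_f(x,y;\cdot)$. By \eqref{eq:two}, $G(pt)=pG(t)$ and $G(p+\bar pt)=\bar pG(t)$. Hence $\sup|G|\le r\sup|G|$, and $G=0$. If $X$ is simple and $n$ is large, each $X_I$ with $I\in\I_n$ has at most two values. Then \eqref{eq:tree} gives $\nu(X)=0$.

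(ii) Let $X$ take values in $[a,b]\subseteq\D$, and let $X_n=m_I$ on $\{U\in I\}$ for $I\in\I_n$. Then $X_n\to Q_X(U)$ a.s. By \eqref{eq:tree} applied to $X_n$, the number $\rho(X_n)$ is the $n$th partial sum of \eqref{eq:series}. So we must show $\rho(X_n)\to\rho(X)$. This is immediate under (CC). Under (N), \eqref{eq:tree} gives $\rho(X_n)\le\rho(X)$, and (CLS) then gives convergence.

Assume (N) and (CUS). Let $M(\delta)$ be the supremum of $\rho(Y)$ over all $Y$ with values in a subinterval of $[a,b]$ of length at most $\delta$. It is finite. It tends to $0$ with $\delta$, because a sequence of such $Y$ with $\delta\to0$ has a subsequence converging to a constant. The oscillation of $Q_X$ exceeds $\delta$ on at most $(b-a)/\delta$ intervals of $\I_n$. Thus the last sum in \eqref{eq:tree} is at most
\[
M(\delta)+M(b-a)\,r^n(b-a)/\delta.
\]
Let $n\to\infty$ and then $\delta\downarrow0$.
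\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
(i) Put $F=\Q(S)$ and choose $\xi\in(0,1)\setminus F$. Define $h(a\xi+b)=|a|$ for $a,b\in F$, and $h=0$ outside $F\xi+F$. Then
\begin{equation}\label{eq:h}
h(at+b)=|a|h(t)\qquad\text{for }a,b\in F,\ t\in\R.
\end{equation}
If $X$ has atoms $x_1<\dots<x_n$, set
\[
\rho(X)=\sum_{i<n}h(F_X(x_i))(x_{i+1}-x_i)^2.
\]
Properties (LI) and (N) are clear. The rule for $\rho(sX+c)$ is also clear, using $h(1-t)=h(t)$ when $s<0$.

Let $p\in S$. Since $h(p)=0$, we have $K_p=0$, and a jump of $Q_X$ at $p$ contributes nothing to $\rho(X)$. A jump at $t<p$ becomes a jump of the same size at $t/p$ for $X_{(0,p)}$. A jump at $t>p$ becomes one at $(t-p)/\bar p$ for $X_{(p,1)}$. By \eqref{eq:h}, $ph(t/p)=h(t)=\bar ph((t-p)/\bar p)$, so \TD{p} holds.

Finally, $D(x,y;t)=h(t)(y-x)^2$ is nonnegative, vanishes at $t=1/2$ and is positive at $t=\xi$. It is therefore not concave in $t$. A nonnegative Jensen gap has a convex generator and is concave in $t$, so $\rho$ is not one.

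(ii) Let $x\le x'<y$, and put $\phi(v)=(g_{x,y}-g_{x',y})(y-v)/v$ for $0<v\le y-x'$. By \eqref{eq:g}, $\phi(pv)=\phi(v)$ for all $p\in S$. If $v/v'$ is close to $1$, then $pv=p'v'$ for some $p,p'\in S$. Hence $\phi$ is locally constant, and so constant. This shows that $g_{x,y}-g_{x',y}$ is affine on $[x',y]$. The second identity in \eqref{eq:g} gives the same conclusion when the right endpoint moves.

Thus $g_{x,y}-g_{x',y'}$ is affine on $[x',y']$ whenever $[x',y']\subseteq[x,y]$. Gluing gives $f:\D\to\R$ such that each $f-g_{x,y}$ is affine on $[x,y]$. Then $J_f(x,y;t)=D(x,y;t)$ for all $t$, and Lemma~\ref{le:series}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Uniqueness follows from Lemma~\ref{le:series}(ii). For existence, put
\[
T_n(X)=\sum_{I\in\I_n}|I|K(m_{I^-},m_{I^+}),\qquad\rho_K=\sum_{n\ge0}T_n.
\]
Let $X,Y$ take values in $[a,b]$, and let $C$ be a Lipschitz constant of $K$ on $\{a\le x\le y\le b\}$ for the $\ell^1$ norm. Since $Q_X$ is increasing, $\sum_{I\in\I_n}(m_{I^+}-m_{I^-})\le b-a$. Also $|I|\le|I^\pm|/(1-r)$. Hence
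\[
|T_n(X)|\le C(b-a)r^n,\qquad|T_n(X)-T_n(Y)|\le\frac{C}{1-r}W(X,Y).
\]
The series converges, and $\omega_{[a,b]}(\delta)\le C'(N\delta+r^N)$ for all $N$, with $C'$ independent of $N$ and $\delta$. The choice $N=\lceil\log\delta/\log r\rceil$ proves the stated bound and (CC).

For the law $p\delta_x+\bar p\delta_y$ with $x\le y$, only $T_0$ can be nonzero, so the kernel of $\rho_K$ is $K$. Summing the identity $T_{n+1}(X)=pT_n(X_{(0,p)})+\bar pT_n(X_{(p,1)})$ over $n$ gives \TD{p}.
\end{proof}

\section{Averaging over affine maps}\label{app:avg}

The remaining proofs smooth the values of a random variable while keeping its probabilities fixed. Let $V$ be a bounded open interval whose closure lies in $\D$. Let $\eta$ be a smooth, compactly supported probability density on $\R^2$ with $\eta(0,0)>0$, and put $\eta_\eps(s,c)=\eps^{-2}\eta((s-1)/\eps,c/\eps)$. We only consider $\eps$ so small that the maps $z\mapsto sz+c$ in the support of $\eta_\eps$ are strictly increasing and send $V$ into a fixed compact subinterval of $\D$. For $V$-valued $X$ in the domain of $\rho$, define
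\[
\rho^\eps(X)=\iint\rho(sX+c)\,\eta_\eps(s,c)\dd s\dd c.
\]
In each use, the integrand is Lebesgue measurable, and bounded or nonnegative. Increasing affine maps preserve the convex order and commute with mixtures, with means and with $X\mapsto X_I$. So $\rho^\eps$ inherits each of (LI), (N), (CX), mixture concavity and \TD{p}.

Write $D^\eps$ and $K_p^\eps$ for the objects attached to $\rho^\eps$. For $x<y$, a change of variables gives
\[
D^\eps(x,y;t)=\iint D(x',y';t)\,\eta_\eps\Big(\frac{y'-x'}{y-x},\frac{x'y-y'x}{y-x}\Big)\frac{\dd x'\dd y'}{y-x}.
\]
Hence $D^\eps(\cdot,\cdot;t)$ is smooth on $V^2_<$ whenever $D(\cdot,\cdot;t)$ is measurable and locally bounded on $\D^2_<$. The next lemma undoes the smoothing.

\begin{slemma}\label{le:limit}
Let $\rho$ satisfy (LI), and suppose that $\rho^\eps=J_{f_\eps}$ on $\X_s(V)$ for all small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ satisfies (CC) on $\X_c(\D)$, then $\rho=J_f$ on $\X_c(V)$ for a continuous $f$.
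\item Suppose that $\rho\ge0$, that $(s,c)\mapsto\rho(sX+c)$ is Lebesgue measurable on its domain in $\{s>0\}$ for each simple $X$, and that some kernel $K_p$ is locally bounded on $\D^2_<$. Then there is a convex $f:V\to\R$ such that, for each simple $X$,
\[
\rho(sX+c)=J_f(sX+c)
\]
for almost every $(s,c)$ with $s>0$ and $sX+c\in\X_s(V)$.
\end{enumerate}
\end{slemma}

\begin{proof}
(i) Here $\rho^\eps\to\rho$ pointwise. Fix $x<y$ in $V$ and normalize $f_\eps(x)=f_\eps(y)=0$. Then $f_\eps(tx+(1-t)y)=-D^\eps(x,y;t)$, so $f_\eps\to g_{x,y}$ pointwise on $[x,y]$. Thus $g_{x,y}$ generates $\rho$ on simple random variables with values in $[x,y]$. By (CC), $g_{x,y}$ is continuous and the representation extends to all random variables with values in $[x,y]$. Now glue.

(ii) Each $f_\eps$ is convex, since $\rho^\eps\ge0$. Fix $e\in V$ and subtract a supporting line, so that $f_\eps\ge0=f_\eps(e)$. Let $x<e<y$ in $V$ and write $e=tx+(1-t)y$. The function $J_{f_\eps}(x,y;\cdot)$ is concave and nonnegative on $[0,1]$, so
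\[
tf_\eps(x)+(1-t)f_\eps(y)=J_{f_\eps}(x,y;t)\le\frac{K_p^\eps(x,y)}{\min(p,\bar p)}.
\]
The right side stays bounded as $\eps\downarrow0$. The convex functions $f_\eps$ are therefore locally uniformly bounded, and along some sequence $\eps\downarrow0$ they converge locally uniformly to a convex $f$.

Fix a simple $X$ and put $h(s,c)=\rho(sX+c)\ge0$. For $(s,c)$ as in the statement,
\[
J_{f_\eps}(sX+c)=\iint h(s's,s'c+c')\,\eta_\eps(s',c')\dd s'\dd c'.
\]
The left side is finite and $\eta_\eps(1,0)>0$, so $h$ is integrable near $(s,c)$. At each Lebesgue point of $h$, the right side tends to $h(s,c)$. The claim follows.
\end{proof}

\section{Proofs of results in Section~\ref{s:two}}\label{app:two}

Throughout this appendix, $q<p$. The first lemma bounds a kernel at a given point by values of $D$ at points that can be moved freely. It is needed only in the semicontinuous cases.

\begin{slemma}\label{le:five}
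Let $\rho:\X_s(\D)\to\R$ satisfy (LI), (N), \TD{p} and \TD{q}.
\begin{enumerate}[label=(\roman*)]
\item If each $D(\cdot,\cdot;t)$ is lower semicontinuous on $\D^2_<$, then $K_p$ and $K_q$ are locally bounded on $\D^2_<$.
\item If each $D(\cdot,\cdot;t)$ vanishes a.e.\ on $\D^2_<$, then $K_q=0$ everywhere.
\end{enumerate}
\end{slemma}

\begin{proof}
Fix $x<y$. For $\theta\in(0,\theta_0)^3$ with $\theta_0$ small, define $z_1<\dots<z_5$ in $\D$ by
\begin{gather*}
z_1=x-(p-q)\theta_1,\qquad z_2=x+q\theta_1,\\
z_3=y-(p-q)\theta_2,\qquad z_4=y+q\bar p\theta_2,\qquad z_5=z_4+\theta_3.
\end{gather*}
Let $Q_Z$ take these values on the five intervals cut out by $0<q^2<pq<q<p<1$. Its averages satisfy $m_{(0,pq)}=x$ and $m_{(pq,p)}=y$. Splitting $Z$ at level $p$, and then its lower part at level $q$, gives $\rho(Z)\ge pK_q(x,y)$. Splitting $Z$ instead at level $q$, and then its lower part at level $q$, evaluates $\rho(Z)$. With $t_0=(p-q)/\bar q$, we obtain
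\begin{equation}\label{eq:five}
\begin{aligned}
pK_q(x,y)\le{}&K_q(m_{(0,q)},m_{(q,1)})+qK_q(z_1,m_{(q^2,q)})\\
&+q\bar qD(z_2,z_3;t_0)+\bar qD(z_4,z_5;t_0).
\end{aligned}
\end{equation}
Each of the four pairs of arguments on the right is an affine function of $\theta$ of rank two. In the first and fourth pairs, the first entry varies with $\theta_2$ alone and the second varies with $\theta_3$. In the other two, the first entry varies with $\theta_1$ alone and the second varies with $\theta_2$. Preimages under such maps of null sets are null, and those of closed nowhere dense sets are nowhere dense.

For (ii), choose $\theta$ so that all four terms vanish. For (i), Baire's theorem shows that a finite, nonnegative, lower semicontinuous function is locally bounded off a closed nowhere dense set. Choose $\theta$ so that the four pairs avoid the respective exceptional sets. Keeping $\theta$ fixed and varying $(x,y)$ in \eqref{eq:five} shows that $K_q$ is bounded near $(x,y)$. To bound $K_p$, apply this to $X\mapsto\rho(-X)$, which decomposes at the levels $\bar p<\bar q$.
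\end{proof}

\begin{slemma}\label{le:smoothtwo}
Let $\rho:\X_c(\D)\to\R$ satisfy (LI), \TD{p}, \TD{q} and the regularity hypothesis of Lemma~\ref{le:series}(ii). Then each $\rho^\eps$ is a Jensen gap on $\X_c(V)$.
\end{slemma}

\begin{proof}
The kernels $K_p,K_q$ are semicontinuous, hence measurable. They are locally bounded on $\D^2_<$, by Lemma~\ref{le:five}(i) under (N) and (CLS), and by the fact at the start of \ref{app:lower} otherwise. So $K_p^\eps,K_q^\eps$ are smooth on $V^2_<$.

\emph{Step 1: identities between the kernels.}
Let $a<b<c$, and consider the law $q\delta_a+(p-q)\delta_b+\bar p\delta_c$, with mean $m$. Splitting it at each of the two levels gives
\[
K_p\Big(\frac{m-\bar pc}{p},c\Big)-K_q\Big(a,\frac{m-qa}{\bar q}\Big)
=\bar qD\Big(b,c;\frac{p-q}{\bar q}\Big)-pD\Big(a,b;\frac qp\Big).
\]
Call the left side $\Delta(a,b,c)$. The form of the right side implies, for $a,a'<b<c,c'$,
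\begin{equation}\label{eq:mixed}
\Delta(a,b,c)-\Delta(a',b,c)-\Delta(a,b,c')+\Delta(a',b,c')=0.
\end{equation}
Next, use \eqref{eq:two} at each level to compute $D(x,y;pq)$ and $D(x,y;1-\bar p\bar q)$. With $v=y-x$, this gives
\begin{equation}\label{eq:comm}
\begin{aligned}
pK_q(x,y)+K_p(y-qv,y)&=qK_p(x,y)+K_q(y-pv,y),\\
\bar pK_q(x,y)+K_p(x,x+\bar qv)&=\bar qK_p(x,y)+K_q(x,x+\bar pv).
\end{aligned}
\end{equation}
Identities \eqref{eq:mixed} and \eqref{eq:comm} are linear in the two kernels and keep their form under increasing affine maps. They therefore hold for $K_p^\eps,K_q^\eps$.

\emph{Step 2: removing a Jensen gap.}
By \eqref{eq:mixed}, the smoothed $\Delta$ satisfies $\partial_a\partial_c\Delta=0$ at fixed $b$. This says
\[
\frac1{p\bar p}\,\partial_{12}K_p^\eps\Big(\frac{m-\bar pc}{p},c\Big)=\frac1{q\bar q}\,\partial_{12}K_q^\eps\Big(a,\frac{m-qa}{\bar q}\Big).
\]
Since $p\ne q$, the triple $(m,a,c)$ is a linear coordinate system on the convex set $\{a<b<c\}\subseteq V^3$. In these coordinates the left side does not depend on $a$, and the right side does not depend on $c$. The slices with fixed $m$ are connected, so the common value is a smooth function of $m\in V$. Write it as $-f''(m)$.

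Every point of $V^2_<$ occurs as an argument on each side, and $\partial_{12}J_f(x,y;p)=-p\bar pf''(px+\bar py)$. Consequently, for $u\in\{p,q\}$, there are smooth $A_u,B_u$ on $V$ with
\[
K_u^\eps(x,y)=J_f(x,y;u)+A_u(x)+B_u(y),\qquad x<y.
\]
Put $\Sigma_u=A_u+B_u$. Letting $v\downarrow0$ in \eqref{eq:comm} gives $\bar q\Sigma_p=\bar p\Sigma_q$ and $q\Sigma_p=p\Sigma_q$. Hence $\Sigma_p=\Sigma_q=0$. The kernels vanish on the diagonal, so on all of $V^2_\le$,
\begin{equation}\label{eq:reduced}
K_u^\eps(x,y)=J_f(x,y;u)+B_u(y)-B_u(x).
\end{equation}

The series \eqref{eq:series} holds for $\rho^\eps$ with kernel $K_p^\eps$. Under (N) this follows by monotone convergence. Under (CC) it follows by dominated convergence, since the partial sums for $\rho$ are values of $\rho$ on a fixed compact interval. By \eqref{eq:reduced} and the proof of Theorem~\ref{thm:construct}, $\rho^\eps$ is finite and satisfies (CC) on $\X_c(V)$.

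\emph{Step 3: comparing the two ends.}
Fix $x<y$ in $V$, and put $v=y-x$ and $G=D^\eps(x,y;\cdot)-J_f(x,y;\cdot)$. This function is bounded. Let $u\in\{p,q\}$, and write $t=u^nt'$ with $t'\in(u,1]$. Formula \eqref{eq:end} for $\rho^\eps-J_f$ at level $u$ gives, as $t\downarrow0$,
\[
\frac{G(t)}t=\frac{G(t')}{t'}+\sum_{j<n}\frac{B_u(y)-B_u(y-u^jt'v)}{u^{j+1}t'}=\frac{vB_u'(y)}{u\log u}\log t+O(1).
\]
The second identity in \eqref{eq:two} reads $G(1-\bar ut)=\bar uG(1-t)+B_u(x+tv)-B_u(x)$. In the same way it gives
\[
\frac{G(1-t)}t=\frac{vB_u'(x)}{\bar u\log\bar u}\log t+O(1).
\]
The left sides do not depend on $u$, and $x<y$ are arbitrary. Therefore, on $V$,
\begin{equation}\label{eq:ratio}
\frac{B_p'}{p\log p}=\frac{B_q'}{q\log q},\qquad\frac{B_p'}{\bar p\log\bar p}=\frac{B_q'}{\bar q\log\bar q}.
\end{equation}
The function $\psi(u)=-\log u/(1-u)$ is positive and strictly decreasing on $(0,1)$, by strict concavity of the logarithm. Hence
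\[
u\longmapsto\frac{u\log u}{\bar u\log\bar u}=\frac{\psi(u)}{\psi(1-u)}
\]
is strictly decreasing. As $p\ne q$, \eqref{eq:ratio} forces $B_p'=B_q'=0$. Now $\rho^\eps$ and $J_f$ have the same kernel, and Lemma~\ref{le:series}(ii) shows that they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A Jensen gap with a continuous generator satisfies (LI), (BD) and (CC). It satisfies (N) if the generator is convex, and convex functions on $\D$ are continuous. This proves the easy implications. The converse under (CC) follows from Lemmas~\ref{le:smoothtwo} and~\ref{le:limit}(i) and gluing.

Assume (i) or (ii), and fix $V$. We saw in the proof of Lemma~\ref{le:smoothtwo} that $K_p$ is locally bounded on $\D^2_<$. That lemma and Lemma~\ref{le:limit}(ii), applied to Bernoulli variables, give a convex $f$ on $V$ with $D(\cdot,\cdot;t)=J_f(\cdot,\cdot;t)$ a.e.\ for each $t$. Put $\nu=\rho-J_f$ on $\X_c(V)$. It decomposes at both levels, and it is the sum of its series \eqref{eq:series} at level $q$, because $\rho$ and $J_f$ are.

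The kernel of $\nu$ at level $q$ vanishes on a dense set. Under (CLS) it is lower semicontinuous, hence nonpositive. Under (CUS) it is upper semicontinuous, hence nonnegative. By the series, one of $\nu$ and $-\nu$ satisfies (N). Lemma~\ref{le:five}(ii), applied on $V$, shows that this kernel is zero. Thus $\nu=0$, and gluing gives (iii).
\end{proof}

\section{Proofs of results in Section~\ref{s:one}}\label{app:one}

Both theorems rest on the following dichotomy for smooth kernels.

\begin{slemma}\label{le:dich}
Let $\rho:\X_s(V)\to\R$ satisfy (LI) and \TD{p}. Suppose that $K=K_p$ is smooth on $V^2_<$, and that each $D(x,y;\cdot)$ is bounded on $[0,1]$ and continuous at $p$. If $\rho$ is not a Jensen gap, then there are $x<y$ in $V$, $t_*\in(0,1)$ and $\lambda\ne0$ such that
\begin{equation}\label{eq:sing}
D(x,y;t_*+\delta)-D(x,y;t_*)=\lambda\delta\log|\delta|+O(|\delta|)\qquad\text{as }\delta\to0.
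\end{equation}
\end{slemma}

\begin{proof}
Put $\alpha=\partial_1K/p$ and $\beta=\partial_2K/\bar p$.

\emph{Step 1: periodic orbits.}
Fix $x<y$, and write $g=g_{x,y}$, $Rz=pz+\bar py$ and $Lz=px+\bar pz$. For $k\ge1$, the map $LR^k$ has slope $\sigma=\bar pp^k$ and sends $[x,y]$ into $(x,y)$. Let $z_*\in(x,y)$ be its fixed point. By \eqref{eq:g},
\begin{gather*}
g(LR^kz)=\sigma g(z)-H(z),\\
H(z)=K(x,R^kz)+\bar p\sum_{j<k}p^{k-1-j}K(R^jz,y).
\end{gather*}
The function $H$ is smooth on $(x,y)$, and $H'(z_*)=\sigma\Lambda$, where
\[
\Lambda=\beta(x,R^kz_*)+\sum_{j<k}\alpha(R^jz_*,y).
\]
Hence the difference quotient $d(h)=(g(z_*+h)-g(z_*))/h$ satisfies
\[
d(\sigma h)=d(h)-\Lambda+O(|h|).
\]
For a small fixed $h_0$, it is bounded on $\sigma h_0<|h|\le h_0$. Iterating from this range, and summing the errors as a geometric series, we get $d(h)=-\Lambda\log|h|/\log\sigma+O(1)$. If $\Lambda\ne0$, this is \eqref{eq:sing} with $t_*=(y-z_*)/(y-x)$.

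It remains to show that $\rho$ is a Jensen gap if $\Lambda=0$ for all $x<y$ and all $k\ge1$. We assume this from now on.

\emph{Step 2: identifying the kernel.}
Let $O=\{(px+\bar pw,w):(x,w)\in V^2_<\}$, and define a smooth function $\gamma$ on $O$ by $\gamma(px+\bar pw,w)=-\beta(x,w)$. The set $O$ is open and convex, and both its projections equal $V$. If $(z,y)\in O$, then $(z',w')\in O$ whenever $z\le z'<w'\le y$.

Fix $(z,y)\in O$, with $R$ defined by this $y$. For each $k\ge1$ we have $(z,R^kz)\in O$. So there is $x<z$ in $V$, depending on $k$, for which $z$ is the fixed point of $LR^k$. The equation $\Lambda=0$ becomes
\[
\gamma(z,R^kz)=\sum_{j<k}\alpha(R^jz,y).
\]
Apply this also to $(Rz,y)$ and subtract. We obtain
\begin{equation}\label{eq:orbit}
\gamma(z,R^kz)-\gamma(Rz,R^kz)=\alpha(z,y)=\gamma(z,Rz),\qquad k\ge2.
\end{equation}
Put $v=y-z$, so that $Rz=y-pv$. The smooth function $w\mapsto\gamma(y-v,w)-\gamma(y-pv,w)$ is constant along the sequence $R^kz\uparrow y$. Its first two derivatives therefore vanish at $y$:
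\begin{align}
\partial_2\gamma(y-v,y)&=\partial_2\gamma(y-pv,y),\label{eq:d1}\\
\partial_{22}\gamma(y-v,y)&=\partial_{22}\gamma(y-pv,y).\label{eq:d2}
\end{align}
These hold whenever $(y-v,y)\in O$. Differentiating \eqref{eq:d1} in $y$ and subtracting \eqref{eq:d2} gives $\partial_{12}\gamma(y-v,y)=\partial_{12}\gamma(y-pv,y)$. Differentiating \eqref{eq:d1} in $v$ gives $\partial_{12}\gamma(y-v,y)=p\,\partial_{12}\gamma(y-pv,y)$. Hence $\partial_{12}\gamma=0$ on $O$.

Thus $\gamma(z,w)=\phi(z)-\chi(w)$ for smooth $\phi,\chi$ on $V$. Substituting into \eqref{eq:orbit} shows $\phi(Rz)=\chi(Rz)$. Every point of $V$ has the form $Rz$ for some $(z,y)\in O$, so $\phi=\chi$. Choose $f$ with $f'=\phi$. By the definition of $\gamma$,
\[
\partial_2K(x,w)=\bar p\big(\phi(w)-\phi(px+\bar pw)\big)=\partial_2J_f(x,w;p)\qquad\text{on }V^2_<.
\]
So $K(x,y)=J_f(x,y;p)+A(x)$ for a smooth $A$. The last equality in \eqref{eq:orbit} says that $\partial_1K=\partial_1J_f(\cdot,\cdot;p)$ on $O$. Hence $A$ is a constant $\kappa$.

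\emph{Step 3: the constant vanishes.}
Fix $x<y$ and let $G=D(x,y;\cdot)-J_f(x,y;\cdot)$. For $n\ge1$, \eqref{eq:two} gives
\[
G(p^n)=\kappa(1-p^n)/\bar p,\qquad G(p+\bar pp^n)=\kappa(2-p^n).
\]
Since $G(p)=\kappa$ and $G$ is continuous at $p$, we get $\kappa=0$. Lemma~\ref{le:series}(i) now gives $\rho=J_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
By Lemma~\ref{le:limit}(i) and gluing, there are $V$ and $\eps$ such that $\rho^\eps$ is not a Jensen gap on $\X_s(V)$. Its kernel is smooth, and $D^\eps$ is continuous in $t\in[0,1]$ by (CC) and dominated convergence. So \eqref{eq:sing} holds for $D^\eps$.

The left side of \eqref{eq:sing} is then an average of differences $D(x',y';t_*+\delta)-D(x',y';t_*)$, with $x',y'$ in a fixed interval $[a,b]\subseteq\D$. The two laws in each difference are at Wasserstein distance at most $(b-a)|\delta|$. Hence, for all small $\delta>0$,
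\[
\omega_{[a,b]}((b-a)\delta)\ge\tfrac12|\lambda|\,\delta\log(1/\delta),
\]
which proves the lower bound. If $\rho$ were mixture-concave, $D^\eps(x,y;\cdot)$ would be concave, and so Lipschitz near $t_*$. This contradicts \eqref{eq:sing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cx}]
The implication (ii)$\Rightarrow$(i) is clear. Assume (i). Then (N) holds, because $\E[X]\lcx X$. We use the standard criterion that, for equal means, $X\lcx Y$ if and only if $\int_0^uQ_X\ge\int_0^uQ_Y$ for all $u\in(0,1)$ \citep[Theorem~3.A.5]{SS07}. In Steps~1--3, all random variables are simple.

\emph{Step 1: boundedness and measurability.}
Condition (CX) only compares variables with equal means, so we first use \TD{p} to bring nearby means to a common value. Fix $a<b<b'$ in $\D$ and $e_0\in[a,b]$, and put $m=pe_0+\bar p(b+b')/2$. If $X$ takes values in $[a,b]$ and $\E[X]$ is close to $e_0$, then $y=(m-p\E[X])/\bar p$ lies in $(b,b')$. Let $Z(X)$ have law $p\mu_X+\bar p\delta_y$, whose mean is $m$. By \TD{p},
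\begin{equation}\label{eq:embed}
p\rho(X)=\rho(Z(X))-\rho(Z(\E[X])).
\end{equation}
Every $Z(X)$ is dominated in convex order by the law on $\{a,b'\}$ with mean $m$. This bounds $\rho(X)$ for means near $e_0$. By compactness in $e_0$, $\rho$ is bounded on simple variables with values in $[a,b]$.

Now take $X=sX_0+e$ with $\E[X_0]=0$ and $s>0$. For $u\le p$,
\[
\int_0^uQ_{Z(X)}=eu+sp\int_0^{u/p}Q_{X_0},
\]
and the last integral is nonpositive. On $[p,1]$, the left side interpolates linearly between $pe$ and $m$. So $Z(X)$ increases in convex order when $s$ increases or $e$ decreases, and the same holds for $Z(e)$. By \eqref{eq:embed}, $(s,e)\mapsto\rho(sX_0+e)$ is locally a difference of two functions that increase in $s$ and decrease in $e$. Such functions are Lebesgue measurable, since the boundary of a superlevel set meets each line of slope $-1$ at most once and is therefore null. A linear change of variables gives the measurability of $(s,c)\mapsto\rho(sX+c)$ for every simple $X$.

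\emph{Step 2: the averages are Jensen gaps.}
Fix $V$. By Step~1, $\rho^\eps$ is well defined and bounded on $\X_s(V)$, and each $D^\eps(\cdot,\cdot;t)$ is smooth on $V^2_<$. Fix $x<y$ and $t\in(0,1)$. Put $v=y-x$, $C=v/\min(t,1-t)$ and, for small $\delta\in\R$,
\[
x_\pm=x-\delta v\mp C(1-t)|\delta|,\qquad y_\pm=y-\delta v\pm Ct|\delta|.
\]
Then $[x_-,y_-]\subseteq[x,y]\subseteq[x_+,y_+]$, and $tx_\pm+(1-t)y_\pm=y-(t+\delta)v$. Two-point laws with equal means and nested ranges are ordered by $\lcx$. Hence
\[
D^\eps(x_-,y_-;t)\le D^\eps(x,y;t+\delta)\le D^\eps(x_+,y_+;t).
\]
Both outer terms are $D^\eps(x,y;t)+O(|\delta|)$. So $D^\eps(x,y;\cdot)$ is continuous on $(0,1)$ and cannot satisfy \eqref{eq:sing}. By Lemma~\ref{le:dich}, $\rho^\eps$ is a Jensen gap on $\X_s(V)$. Let $f$ be the convex function supplied by Lemma~\ref{le:limit}(ii).

\emph{Step 3: removing the exceptional set.}
Fix positive weights $w_1,\dots,w_n$ summing to $1$, with $n\ge2$. For $m\in V$, consider the laws $\sum_iw_i\delta_{z_i}$ with $z_1<\dots<z_n$ in $V$ and mean $m$. In the coordinates $c_j=\sum_{i\le j}w_iz_i$, $j<n$, they form an open subset $P_m$ of $\R^{n-1}$. By the quantile criterion, $\rho$ is decreasing on $P_m$ in the coordinatewise order.

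Apply Lemma~\ref{le:limit}(ii) to the centered versions of the countably many laws with these weights and rational atoms. By Fubini's theorem, for almost every $m$ we have $\rho=J_f$ on a dense subset of $P_m$. Each point of $P_m$ can be approached from above and from below within this subset. Since $\rho$ is monotone and $J_f$ is continuous, $\rho=J_f$ on all of $P_m$ for almost every $m$.

Given $x<y$ in $V$, put $e=px+\bar py$. Choose $y'>y$ in $V$ so that $pe+\bar py'$ is not an exceptional mean for either of the weight vectors $(p,\bar p)$ and $(p^2,p\bar p,\bar p)$. By \TD{p},
\[
pK_p(x,y)=\rho(p^2\delta_x+p\bar p\delta_y+\bar p\delta_{y'})-\rho(p\delta_e+\bar p\delta_{y'})=pJ_f(x,y;p).
\]
Lemma~\ref{le:series}(i) gives $\rho=J_f$ on $\X_s(V)$. After gluing, $\rho=J_f$ on $\X_s(\D)$ for a convex $f$ on $\D$.

\emph{Step 4: compactly supported variables.}
Suppose that the domain is $\X_c(\D)$, and let $X$ take values in $[a,b]\subseteq\D$. Divide $[a,b]$ into $n$ equal cells. Let $X_n'$ be the conditional mean of $X$ given its cell. Obtain the law of $X_n''$ by moving the mass at each point to the endpoints of its cell while preserving the mean. Both variables are simple, and $X_n'\lcx X\lcx X_n''$. Thus $J_f(X_n')\le\rho(X)\le J_f(X_n'')$. Both bounds tend to $J_f(X)$, because $f$ is uniformly continuous on $[a,b]$.
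\end{proof}

\begin{thebibliography}{99}
\bibitem[Bourguignon(1979)]{B79}
Bourguignon, F. (1979). Decomposable income inequality measures. \emph{Econometrica}, 47(4), 901--920.

\bibitem[Campbell and Wong(2025)]{CW25}
Campbell, S. and Wong, T.-K.~L. (2025). A mathematical study of the excess growth rate. arXiv preprint.

\bibitem[de Lima and Smania(2019)]{dLS19}
de Lima, A. and Smania, D. (2019). Central limit theorem for generalized Weierstrass functions. \emph{Stochastics and Dynamics}, 19(1). arXiv:1508.02033.

\bibitem[de Rham(1957)]{dR57}
de Rham, G. (1957). Sur un exemple de fonction continue sans d\'eriv\'ee. \emph{L'Enseignement Math\'ematique}, 3, 71--72.

\bibitem[Ebanks and Ng(1993)]{EN93}
Ebanks, B.~R. and Ng, C.~T. (1993). On generalized cocycle equations. \emph{Aequationes Mathematicae}, 46, 76--90.

\bibitem[Ebert(1988)]{E88}
Ebert, U. (1988). On the decomposition of inequality: Partitions into nonoverlapping sub-groups. In W.~Eichhorn (ed.), \emph{Measurement in Economics}, 399--412. Physica.

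\bibitem[Foster and Shneyerov(1999)]{FS99}
Foster, J.~E. and Shneyerov, A.~A. (1999). A general class of additively decomposable inequality measures. \emph{Economic Theory}, 14, 89--111.

\bibitem[Heurteaux(2005)]{H05}
Heurteaux, Y. (2005). Weierstrass functions in Zygmund's class. \emph{Proceedings of the American Mathematical Society}, 133, 2711--2720.

\bibitem[Hu and Wang(2026)]{HW26}
Hu, L. and Wang, R. (2026). Jensen gaps and the decomposition principle. arXiv:2610.33786.

\bibitem[Liv\v{s}ic(1972)]{L72}
Liv\v{s}ic, A.~N. (1972). Cohomology of dynamical systems. \emph{Mathematics of the USSR-Izvestiya}, 6, 1278--1301.

\bibitem[Ren and Shen(2021)]{RS21}
Ren, H. and Shen, W. (2021). A dichotomy for the Weierstrass-type functions. \emph{Inventiones Mathematicae}, 226, 1057--1100.

\bibitem[Shaked and Shanthikumar(2007)]{SS07}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

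\bibitem[Shorrocks(1980)]{S80}
Shorrocks, A.~F. (1980). The class of additively decomposable inequality measures. \emph{Econometrica}, 48(3), 613--625.

\bibitem[Shorrocks(1984)]{S84}
Shorrocks, A.~F. (1984). Inequality decomposition by population subgroups. \emph{Econometrica}, 52(6), 1369--1385.

\bibitem[Takagi(1903)]{T03}
Takagi, T. (1903). A simple example of the continuous function without derivative. \emph{Proceedings of the Physico-Mathematical Society of Japan}, 1, 176--177.

\bibitem[Wang and Zitikis(2021)]{WZ21}
Wang, R. and Zitikis, R. (2021). An axiomatic foundation for the Expected Shortfall. \emph{Management Science}, 67(3), 1413--1429.
\end{thebibliography}
\end{document}
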